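# SETTLING TIME OF RECURSIVE ERROR WHITENING: A SHARP $m\log m$ LAW FOR GAUSSIAN COMB INPUTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Recursive least squares (RLS) is valued for its fast start-up. The working rule is that a filter with $m$ weights needs only a small multiple of $m$ samples [Reed, Mallett, & Brennan, 1974]. When the input is observed in noise, however, RLS converges to the wrong weights. The error whitening criterion (EWC) removes this bias by replacing the error power with the error autocorrelation at a lag $L\ge m$ [Principe, Rao, & Erdogmus, 2003]. The Recursive Error Whitening (REW) algorithm tracks the stationary point of this criterion with the complexity of RLS. Its authors expected the two algorithms to have similar convergence analyses. They also reported erratic weight tracks early in adaptation, which they attributed to poor conditioning and left unanalyzed. We ask how long this erratic phase lasts.

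Existing theory does not answer the question. REW is an instrumental variable method, and the classical analysis of such methods keeps $m$ fixed [Söderström & Stoica, 1983]. Finite-sample bounds are available for batch FIR estimators [Djehiche, Mazhar, & Rojas, 2021; Al-Tawaha, Jin, & Aljanaideh, 2026], but they do not locate the last excursion of a recursion. Recent high-dimensional analyses cover dependent or noisy regressors [Moniri & Hassani, 2024; Dang, Patil, & Rinaldo, 2026], but not the tapped delay line. The closest results concern random symmetric Toeplitz matrices with independent entries. Their norm has order $\sqrt{m\log m}$ [Meckes, 2007], and Sen and Virág [2013] found the exact constant for the top eigenvalue by localizing in frequency. We adopt their picture. In our problem the entries are dependent, and a central limit approximation is not accurate enough. We must also control an eigenvector at the moment its eigenvalue crosses zero.

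In this paper, we answer the question for Gaussian data whose input has a comb spectrum matched to the lag $L=m$ and is positively correlated at that lag. These inputs are very favorable to EWC, since its performance surface is then a spherical bowl. Nevertheless, REW needs
$$(1+o(1))\,\frac{m\log m}{\mathcal I}$$
samples to settle, where $\mathcal I$ is given by a variational formula. The transition is abrupt. At this time the weight error still reaches $m^{1/2-o(1)}$, and shortly afterwards it becomes uniformly small. RLS settles in $o(m\log m)$ samples on the same data, and an imaginary diagonal loading reduces the REW settling time to order $m$. To our knowledge, even the order of the REW settling time was not known before.

Section 2 motivates and states the theorem. Section 3 develops the properties of the sample performance surface, and Section 4 proves the theorem. Section 5 traces the origin of the logarithm and shows how to remove it. Two large deviation arguments are placed in the appendices.

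Throughout, "w.h.p." means with probability tending to one as $m\to\infty$. Logarithms are natural, and $c,C$ denote positive constants independent of $m$ and of the sample size.

## 2. MOTIVATION AND MAIN RESULT

### 2.1 The Training Data and the REW Solution

We observe $x(n)=\tilde x(n)+v(n)$ and $d(n)=\mathbf w_\star^\top\tilde{\mathbf x}(n)+u(n)$. Tap vectors are written in bold, as in $\mathbf x(n)=(x(n),\dots,x(n-m+1))^\top$. We assume the following.

**A.1** The processes $\tilde x,v,u$ are independent, zero-mean, stationary and Gaussian. The noises $v,u$ are white, with fixed variances $\sigma_v^2,\sigma_u^2>0$. The norm $\|\mathbf w_\star\|$ is bounded in $m$.

**A.2** The lag is $L=m$. The spectrum of $\tilde x$ is $\tilde S(m\omega)$, where $\tilde S\ge0$ is a fixed continuous, even, $2\pi$-periodic function.

**A.3** With $S=\tilde S+\sigma_v^2$ and $r_k=\frac1{2\pi}\int_{-\pi}^{\pi}S(\theta)\cos k\theta\,d\theta$, we have $r_1>0$.

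Thus $x$ has autocorrelation $r_k$ at lag $km$ and zero at all other lags. We write $\bar S=\max S$. An example is $\tilde x(n)=a\tilde x(n-m)+\text{white noise}$, with $0<a<1$. Some dependence of the spectrum on $m$ is necessary. For a fixed bounded spectrum, the middle column of the EWC Hessian involves only lags of at least $m/2$, so it tends to zero.

With the noise-rejecting parameter $\beta=-1/2$ and exact initialization, REW computes $\mathbf w(N)=\mathbf A_N^{-1}\mathbf b_N$, where
$$\mathbf A_N=\frac12\sum_{n=1}^N\big[\mathbf x(n)\mathbf x(n-m)^\top+\mathbf x(n-m)\mathbf x(n)^\top\big],$$
$$\mathbf b_N=\frac12\sum_{n=1}^N\big[\mathbf x(n)d(n-m)+\mathbf x(n-m)d(n)\big].$$
Let $e(n)=u(n)-\mathbf w_\star^\top\mathbf v(n)$ be the error of the true filter. Then
$$\mathbf w(N)-\mathbf w_\star=\mathbf A_N^{-1}\boldsymbol\eta_N,\qquad \boldsymbol\eta_N=\frac12\sum_{n=1}^N\big[\mathbf x(n)e(n-m)+\mathbf x(n-m)e(n)\big],\tag{1}$$
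and $E\boldsymbol\eta_N=0$, $E\mathbf A_N=r_1N\mathbf I$.

For a tolerance $\tau>0$, the *settling time* $N_\tau$ is the first index from which $\mathbf A_N$ stays invertible and $\|\mathbf w(N)-\mathbf w_\star\|\le\tau$ forever. We always write $T=N/m$.

### 2.2 The Curvature Along a Narrowband Filter

Replacing $\mathbf A_N$ by its mean in (1) predicts a squared error of order $m/N$, and hence a settling time of order $m$. The following heuristic shows why this fails. Along a narrowband filter, the curvature of the sample surface averages only about $T$ independent terms. It is therefore negative with probability about $e^{-\mathcal IT}$, for some constant $\mathcal I$. There are about $m$ frequency bands, so some band has the wrong curvature until $T\approx\log m/\mathcal I$.

We now define the constant. Let $\mathcal G$ be the set of envelopes
$$g(t)=\sum_{k=0}^{D-1}c_ke^{2\pi ikt},\qquad 0\le t\le1,\qquad\sum|c_k|^2=1,$$
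with $D$ arbitrary. For $g\in\mathcal G$, put
$$f(\theta)=\int_0^1g(t)e^{-i\theta t}dt,\qquad h(\theta)=S(\theta)|f(\theta)|^2\cos\theta .$$
Measuring time in filter lengths, consider the quadratic form
$$Q_T(y)=\operatorname{Re}\int_0^Ty(t)\overline{y(t-1)}\,dt .$$
Let $H$ be the filter on $L^2(\mathbb R)$ with frequency response $\sqrt S\,|f|$. Let $B_T$ be the self-adjoint operator of the form $z\mapsto Q_T(Hz)$. Lemma 4 will show that $\lambda_{\min}(B_T)$ has a negative limit as $T\to\infty$, which we write as $-1/s_g$. This number accounts for the ends of the data record. Define
$$I_g(\nu)=\sup_{0\le s<s_g}\left\{\int_{\mathbb R}\log\big(1+s\,h(\theta)\big)\frac{d\theta}{2\pi}-s\nu\right\},\qquad \mathcal I=\inf_{g\in\mathcal G}I_g(0).\tag{2}$$

### 2.3 The Settling Theorem

**Theorem 1. (REW Settling Theorem)** Under A.1–A.3, we have $r_1^2/(4\bar S^2)\le\mathcal I<\infty$. Let $N_c=m\log m/\mathcal I$. For every $\epsilon>0$:

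(a) W.h.p. there is an $N$ with $|N/N_c-1|\le\epsilon$ for which $\mathbf A_N$ is invertible and
$$\|\mathbf w(N)-\mathbf w_\star\|\ge m^{1/2-\epsilon}.$$

(b) W.h.p. $\mathbf A_N$ is positive definite for all $N\ge(1+\epsilon)N_c$, and
$$\sup_{N\ge(1+\epsilon)N_c}\|\mathbf w(N)-\mathbf w_\star\|=O_P\big((\log m)^{-1/2}\big).$$

Consequently, $N_\tau/N_c\to1$ in probability for every fixed $\tau>0$.

Moreover, if $\tilde S$ is fixed and $\sigma_v^2\to\infty$, then with $\rho=r_1/r_0$,
$$\frac1{\mathcal I}\sim\frac{\Gamma}{\rho^2},\qquad \Gamma=\sup_{\|g\|_{L^2[0,1]}=1}\|g*g\|_2^2=0.68698\ldots\tag{3}$$

Notice that, to leading order, the settling time does not depend on the tolerance, the true weights or the noise in the desired signal. The value of $\Gamma$ is due to Garsia, Rodemich and Rumsey [1969]. Its square root is the constant of Sen and Virág, which is thus recovered in the low-SNR limit of (2).

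## 3. PROPERTIES OF THE SAMPLE PERFORMANCE SURFACE

### 3.1 Two Gaussian Estimates

**Lemma 1.** (a) Let $y,y'$ be zero-mean jointly Gaussian vectors, real or complex, whose covariances have norm at most $\lambda$. If $E\|y\|^2\le\lambda T$, then
$$P\big(|\langle y,y'\rangle-E\langle y,y'\rangle|>t\lambda T\big)\le4e^{-c\min(t,t^2)T}.$$
The same holds for processes with values in $L^2$.

(b) Let $\mathbf x(n)\in\mathbb R^m$ and $e(n)$ be any zero-mean, jointly stationary Gaussian processes. Suppose that $Ee^2$ and the spectra of the coordinates of $\mathbf x$ are bounded by a constant. Put $\mathbf s_N=\sum_{n=1}^N(\mathbf x(n)e(n)-E[\mathbf x(n)e(n)])$. Then, for $\gamma>1/2$ and $N_1\ge1$,
$$E\sup_{N\ge N_1}N^{-2\gamma}\|\mathbf s_N\|^2\le C_\gamma\,mN_1^{1-2\gamma}.$$

**Proof.** Write $y=GZ$ and $y'=G'Z$ with $Z$ real standard Gaussian. Then $\|G^*G'\|\le\lambda$ and
$$\|G^*G'\|_{HS}^2\le\|G'\|^2\,E\|y\|^2.$$
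Part (a) is now the Hanson–Wright inequality [Rudelson & Vershynin, 2013], applied to the real and imaginary parts.

For (b), the displayed bound shows that a coordinate of $\mathbf s_{N+n}-\mathbf s_N$ has variance at most $Cn$. It is a Gaussian quadratic form, so its fourth moment is at most $Cn^2$. A fourth-moment bound of this form for all increments implies the same bound, with a larger constant, for the maximal partial sum [Móricz, 1976]. Hence $E\max_{N\le n}\|\mathbf s_N\|^2\le Cmn$. Summing over dyadic ranges of $N$ proves (b). ∎

### 3.2 Separation of Distant Frequencies

Let $\zeta=e^{2\pi i/m}$, and let $\xi(n)=U\mathbf x(n)$ be the sliding DFT:
$$\xi_k(n)=m^{-1/2}\sum_{\ell=0}^{m-1}\zeta^{k\ell}x(n-\ell),\qquad 0\le k<m.$$
Put $\hat A_N=U\mathbf A_NU^*$. We fix integers $D>R\ge1$ and use the following notation.

- *Window* $j$ is the set of frequencies $j,\dots,j+D-1$ modulo $m$, and $P_j$ is its coordinate projection. Thus $\sum_jP_j=DI$.
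- The *blocks* $J=0,1,\dots$ are consecutive groups of $R$ frequencies, the last possibly shorter. We put $\|z\|_{(p)}=(\sum_J\|z_J\|_2^p)^{1/p}$ and use the same symbol for the induced operator norm.
- $F_N$ keeps the entries of $\hat A_N$ whose indices are at cyclic distance greater than $R$, and is zero elsewhere.

The next lemma uses the fact that the DFT turns a nearly Toeplitz matrix into a Cauchy-like one [Gohberg, Kailath, & Olshevsky, 1995].

**Lemma 2. (Frequency Separation)** For each $\alpha>0$ there is a constant $C_0$, independent of $R$ and $D$, such that w.h.p. the following hold for all $N\ge\alpha m\log m$ and all $j$:

(i) $\|P_j\hat A_NP_j\|\le C_0N$, and $\|P_j\xi(n)\|^2\le C_0T$ for $-m\le n\le2N$.

(ii) $\|F_N\|_{(p)}\le C(p)\,C_0N/\sqrt R$ for $1<p<\infty$, where $C(p)$ depends only on $p$.

(iii) $\big\|\hat A_N-D^{-1}\sum_jP_j\hat A_NP_j\big\|\le C\,C_0N\,(R^{-1/2}+R^2/D)$, with $C$ absolute.

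The lemma holds for any continuous comb profile $S\ge0$. It also holds with $\sum_{n=1}^N\mathbf x(n)\mathbf x(n)^\top$ in place of $\mathbf A_N$.

**Proof.** With $\dot x(n)=x(n)-x(n-m)$, the sliding DFT satisfies
$$\xi_k(n)=\zeta^k\xi_k(n-1)+m^{-1/2}\dot x(n).$$
Let $M_{kl}=\sum_{n=1}^N\xi_k(n)\overline{\xi_l(n-m)}$, so that $\hat A_N=(M+M^*)/2$. Substituting the recursion gives
$$(1-\zeta^{k-l})M_{kl}=\phi_k+\psi_l+\zeta^{k-l}\Big[\xi_k(0)\overline{\xi_l(-m)}-\xi_k(N)\overline{\xi_l(N-m)}\Big],\tag{4}$$
where
$$\phi_k=\frac{\zeta^k}{\sqrt m}\sum_{n=1}^N\xi_k(n-1)\dot x(n-m),\qquad \psi_l=\frac1{\sqrt m}\sum_{n=1}^N\dot x(n)\overline{\xi_l(n-m)}.$$
The matrix $EM$ is diagonal and the bracket in (4) has mean zero. Hence $E\phi_k+E\psi_l=0$, and we may replace $\phi,\psi$ by their centered versions.

For a unit vector $z$, the sequence $z^*\xi(n)$ is the output of a unit-norm $m$-tap filter. Its variance is at most $\bar S$ and its spectrum is at most $m\bar S$. The spectrum of $\sqrt m\,\dot x$ is at most $4m\bar S$. By Lemma 1(a) with $\lambda=4m\bar S$, and the Gaussian tail bound, each of
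$$|z^*\hat A_Nz|/N,\qquad|z^*\phi|/T,\qquad|z^*\psi|/T,\qquad|z^*\xi(n)|^2/T$$
exceeds a large number $t$ with probability at most $4e^{-ctT}$.

In each window, take a $1/4$-net of the unit sphere. Its size depends only on $D$. If $ct\alpha>4$, then $\sum_{N\ge\alpha m\log m}mNe^{-ctN/m}\to0$. A union bound therefore gives (i) with $C_0=2t$, together with $\|P_j\phi\|,\|P_j\psi\|\le C_0T$.

For (ii), let $\mathcal C_{kl}=(1-\zeta^{k-l})^{-1}$ at cyclic distance greater than $R$, and $\mathcal C_{kl}=0$ otherwise. This matrix is Hermitian. By (4), $F_N$ is a sum of eight matrices $\operatorname{diag}(\chi)\,\mathcal C\operatorname{diag}(\chi')$, each satisfying
$$\max_J\|\chi_J\|\cdot\max_J\|\chi'_J\|\le C_0T\sqrt R.\tag{5}$$
For $0<|k-l|<m$, we have
$$\frac1{1-\zeta^{k-l}}=\frac{im}{2\pi}\sum_{q=-1}^1\frac1{k-l+qm}+O(1).$$
Suppose that $k$ lies in block $J$ and $l$ in block $J'$, and put $\Delta_q=J-J'+q\lfloor m/R\rfloor$. Then $|k-l+qm-R\Delta_q|<2R$. It follows, with absolute implied constants, that
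$$\mathcal C_{kl}=\frac{im}{2\pi R}\sum_{q=-1}^1\left[\frac{\mathbf 1_{\Delta_q\ne0}}{\Delta_q}+O\Big(\frac1{1+\Delta_q^2}\Big)\right]+O(1).$$
The main terms are shifted discrete Hilbert transforms of the block sums, and these are bounded on $\ell^p(\mathbb Z)$ for $1<p<\infty$ [Riesz, 1928]. The first remainder is a summable kernel. The second costs at most a constant times the number of blocks.

Since $\sum_{l\in J'}|\chi'_lz_l|\le\|\chi'_{J'}\|\|z_{J'}\|$, the block maxima of $|\mathcal C\operatorname{diag}(\chi')z|$ have $\ell^p$ norm at most $C(p)(m/R)\max_J\|\chi'_J\|\,\|z\|_{(p)}$. Multiplying by $\chi$ and using (5) proves (ii).

For (iii), the map $X\mapsto D^{-1}\sum_jP_jXP_j$ does not increase the norm of a Hermitian matrix, so $F_N$ contributes at most $2\|F_N\|$. The same map changes each entry of the band matrix $\hat A_N-F_N$ by at most $C_0NR/D$, and it changes at most $2R$ entries per row. This proves (iii).

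For the zero-lag matrix, repeat the proof with $M_{kl}=\sum_n\xi_k(n)\overline{\xi_l(n)}$. ∎

**Lemma 3. (Zero-Lag Conditioning)** Let $x$ be zero-mean stationary Gaussian with spectrum $S(m\omega)$, where $S\ge0$ is continuous and not identically zero. For each $\alpha>0$ there is $\delta>0$ such that w.h.p.
$$\sum_{n=1}^N\mathbf x(n)\mathbf x(n)^\top\succeq\delta N\mathbf I\qquad\text{for all }N\ge\alpha m\log m .$$

**Proof.** For a unit vector $z$, the sum $W=\sum_n|z^*\xi(n)|^2$ is a Gaussian quadratic form with eigenvalues in $[0,m\bar S]$ and trace $r_0N$. Concavity of the logarithm gives
$$E\,e^{-tW/(2m\bar S)}\le(1+t)^{-r_0T/(2\bar S)}.$$
Taking $t=1/\delta$, we get $P(W\le3\delta N)\le e^{-KT}$, where $K\to\infty$ as $\delta\to0$.

Choose $\delta$ so that $K\alpha>3$. Then choose $R$ and $D$ so that the error in Lemma 2(iii) is at most $\delta N$. Take a union bound over $N$, over the windows, and over a $\delta/(2C_0)$-net in each window. It shows that the restriction to every window has smallest eigenvalue at least $2\delta N$. Lemma 2(iii) completes the proof. ∎

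### 3.3 The Probability of Negative Curvature

Let $Y$ be the circular complex stationary Gaussian process on $\mathbb R$ with spectrum $S|f|^2$. The next lemma is proved in Appendix A.

**Lemma 4.** (a) For each $g\in\mathcal G$, the limit defining $s_g$ exists, and $0<s_g<\infty$. For every real $\nu$,
$$\lim_{T\to\infty}T^{-1}\log P\big(Q_T(Y)\le\nu T\big)=-I_g(\nu).$$

(b) We have $r_1^2/(4\bar S^2)\le\mathcal I<\infty$ and $\lim_{\nu\downarrow0}\inf_gI_g(\nu)=\mathcal I$. Relation (3) holds.

For $g\in\mathcal G$, define
$$y_j(n)=\frac1{\sqrt m}\sum_{\ell=0}^{m-1}\zeta^{j\ell}g(\ell/m)\,x(n-\ell),\qquad Q_{N,j}=\operatorname{Re}\sum_{n=1}^Ny_j(n)\overline{y_j(n-m)}.$$
As $g$ ranges over the envelopes of degree less than $D$, the numbers $Q_{N,j}$ are exactly the values $z^*\hat A_Nz$ at unit vectors $z$ in window $j$. Appendix B transfers Lemma 4(a) to these values.

**Lemma 5.** Fix $g\in\mathcal G$ and real numbers $\nu<\nu'$.

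(a) Let $0<K<I_g(\nu')$. For large $m$ and all $j$ outside a set of bounded size,
$$P(Q_{N,j}\le\nu N)\le Ce^{-KT}\qquad\text{for all }N\ge m.$$

(b) If $\alpha I_g(\nu)<1$ and $N=\lceil\alpha m\log m\rceil$, then w.h.p. $\min_jQ_{N,j}\le\nu'N$.

Lemmas 4(a) and 5 do not require $r_1>0$.

## 4. PROOF OF THE SETTLING THEOREM

The statements about $\mathcal I$ are Lemma 4(b). We prove (a) and (b) with fixed multiples of $\epsilon$ in place of $\epsilon$, which is equivalent.

Fix $0<\epsilon<1/20$, and take $C_0$ from Lemma 2 with $\alpha=1/(2\mathcal I)$. By Lemma 4(b), choose $0<\delta<r_1/8$ such that
$$\inf_gI_g(5\delta)>(1-\epsilon)\mathcal I.$$
Define $p$ by $1-1/p=\epsilon/2$. Choose $R$, and then $D$, so large that $\|F_N\|\le\delta N/2$ and the error in Lemma 2(iii) is at most $\delta N$. Section 4.2 imposes one more lower bound on $R$, which depends only on $\delta$, $C_0$ and $p$. We work on the event of Lemma 2.

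### 4.1 The End of the Erratic Phase

Call window $j$ *bad at time $N$* if the restriction of $\hat A_N$ to it has an eigenvalue below $2\delta N$.

By Lemma 2(i), each of the next $N$ samples changes that restriction by at most $C_0N/m$ in norm. Let $N'\ge N$ be the next multiple of $\lfloor\delta m/C_0\rfloor$. A window that is bad at time $N$ then has an eigenvalue below $3\delta N'$ at time $N'$. Hence $Q_{N',j}\le4\delta N'$ for some $g$ in a fixed finite $\delta/(2C_0)$-net of the envelopes of degree less than $D$.

Apply Lemma 5(a) with $\nu=4\delta$ and $\nu'=5\delta$, and sum over the net and over $N'$. For the boundedly many exceptional $j$, use Lemma 1(a) instead. It gives the bound $4e^{-cN'/m}$, because $EQ_{N',j}=r_1N'$. Thus, for $N_1\ge N_c/2$, the number of windows that are bad at some time $N\ge N_1$ is dominated by a variable of mean at most
$$Cm\,e^{-(1-\epsilon)\mathcal IN_1/m}+o(1).\tag{6}$$

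For $N_1=(1+2\epsilon)N_c$, this tends to zero. So w.h.p. no window is bad after time $N_1$, and Lemma 2(iii) gives
$$\mathbf A_N\succeq\delta N\mathbf I\qquad\text{for all }N\ge(1+2\epsilon)N_c.\tag{7}$$
By (1) and Lemma 1(b) with $\gamma=1$, the supremum of the weight error over these $N$ is $O_P(\sqrt{m/N_c})$. This proves part (b).

For $N_1=(1-\epsilon)N_c$, the bound (6) is $O(m^{2\epsilon})$. Let $\mathcal B$ be the union of the windows that are bad at some time $N\ge N_1$, and let $P_{\mathcal B}$ be its projection. Markov's inequality and Lemma 2 give, w.h.p.,
$$|\mathcal B|\le m^{3\epsilon},\qquad \hat A_N+C_1NP_{\mathcal B}\succeq\delta NI\quad\text{for all }N\ge(1-\epsilon)N_c,\tag{8}$$
where $C_1=C_0+2\delta$.

### 4.2 The Last Excursion

Choose $g$ with $I_g(0)<\mathcal I/(1-\epsilon)$. The function $I_g$ is Lipschitz because $s_g<\infty$, so the same inequality holds for $I_g(\nu)$ with some $\nu<0$. By Lemma 5(b) with $\nu'=\nu/2$, w.h.p. the sample Hessian has a negative eigenvalue at time $\lceil(1-\epsilon)N_c\rceil$.

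From now on, let $N$ be the last time at which $\mathbf A_N$ is not positive definite. By (7), w.h.p.
$$(1-\epsilon)N_c\le N\le(1+2\epsilon)N_c .$$
A single REW update has norm of order $m$, so an eigenvalue might conceivably jump far over zero. We show that it cannot.

Let $z$ be a unit eigenvector of $\hat A_N$ with eigenvalue $\lambda\le0$. Lemma 2 gives $\|\hat A_N\|\le(C_0+\delta)N$. Put
$$G=\hat A_N-F_N+C_1NP_{\mathcal B}-\lambda I,\qquad\text{so that}\qquad(G+F_N)z=C_1NP_{\mathcal B}z.\tag{9}$$
By (8), the spectrum of $G$ lies in $[\delta N/2,C_2N]$, where $C_2$ depends only on $C_0$ and $\delta$. Also, $G$ connects only blocks at cyclic distance at most two.

We use the standard argument for inverses of band matrices [Demko, Moss, & Smith, 1984]. In the series
$$G^{-1}=\frac1{C_2N}\sum_{k\ge0}\Big(I-\frac G{C_2N}\Big)^k,$$
the $k$th term has norm at most $q^k$, where $q=1-\delta/(2C_2)$. It has at most $4k+1$ nonzero blocks in each block row and block column. The Schur test gives
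$$\|G^{-1}\|_{(p)}\le\frac1{C_2N}\sum_{k\ge0}(4k+1)q^k=\frac{C_3}N .$$
The constant $C_3$ does not depend on $R$ or $D$. By Lemma 2(ii), we may therefore assume that $R$ was chosen so that $\|F_N\|_{(p)}\le N/(2C_3)$. Then (9) yields
$$\|z\|_{(p)}\le2C_1C_3\|P_{\mathcal B}z\|_1\le C|\mathcal B|^{1/2}.$$
By Hölder's inequality and (8),
$$\|z\|_1\le\sqrt R\,m^{1-1/p}\|z\|_{(p)}\le Cm^{2\epsilon}.$$

Lemma 2(i) now gives $|z^*\xi(n)|^2\le Cm^{4\epsilon}\log m$ for $n=N+1$ and $n=N+1-m$. Hence $z^*\hat A_{N+1}z\le\lambda+Cm^{4\epsilon}\log m$. Since $\mathbf A_{N+1}$ is positive definite, its smallest eigenvalue $\lambda_+$ satisfies
$$0<\lambda_+\le m^{5\epsilon}$$
for large $m$.

Let $\mathbf a$ be a corresponding real unit eigenvector. By (1),
$$\mathbf a^\top(\mathbf w(N+1)-\mathbf w_\star)=\mathbf a^\top\boldsymbol\eta_{N+1}/\lambda_+ .\tag{10}$$
Condition on $\tilde x$ and $v$. This fixes $N$, $\mathbf a$ and $\lambda_+$, and makes (10) an affine function of the Gaussian noise $u$. For $1\le n\le N+1-m$, the coefficient of $u(n)$ in $\boldsymbol\eta_{N+1}$ is the tap vector of
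$$x'(n)=\tfrac12\big(x(n+m)+x(n-m)\big).$$
This process has a comb spectrum with profile $S(\theta)\cos^2\theta$. By Lemma 3, the conditional variance of (10) is w.h.p. at least $c\,\sigma_u^2N\,m^{-10\epsilon}$. Whatever its mean, such a Gaussian variable has modulus below $m^{1/2-6\epsilon}$ with probability $o(1)$. This proves part (a). ∎

## 5. THE ORIGIN OF THE LOGARITHM AND ITS REMOVAL

### 5.1 Other Input Spectra

The negative curvature does not depend on the comb structure. The input noise alone produces it.

**Proposition 1.** Assume A.1 and $L=m$. Let $\tilde x$ have any spectrum bounded by a constant $S_0$ independent of $m$. Then there is $\alpha>0$ such that w.h.p. $\mathbf A_N$ has a negative eigenvalue at $N=\lceil\alpha m\log m\rceil$.

**Proof.** Apply Lemma 5(b) to $v$ alone, with $g=1$, $\nu=-4S_0$ and $\nu'=-3S_0$. For small $\alpha$, it gives an index $j$, depending only on $v$, at which the noise contributes at most $-3S_0N$ to $Q_{N,j}$. By Lemma 1(a) and a union bound over $j$, the filtered noise has energy $O(N)$ w.h.p.

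Now condition on $v$. By Lemma 1(a), the clean input contributes at most $2S_0N$ w.h.p. The cross term has mean zero and variance $O(mN)=o(N^2)$. Thus $Q_{N,j}<0$ w.h.p. ∎

For these inputs, a surface whose mean is a bowl therefore takes at least order $m\log m$ samples to acquire that shape permanently.

### 5.2 Comparison with RLS and with the ADALINE

The logarithm requires both the lagged criterion and the delay line.

**Proposition 2.** (a) Under A.1–A.3, RLS settles at the Wiener solution in $o_P(m\log m)$ samples.

(b) Replace the delay line by $m$ independent Gaussian channels, each with clean spectrum $\tilde S(\omega)$ and white noise of variance $\sigma_v^2$, and take $L=1$. Then again $E\mathbf A_N=r_1N\mathbf I$, but REW settles in $O_P(m)$ samples.

**Proof.** For (a), the Wiener error has bounded variance and is uncorrelated with $\mathbf x(n)$. By Lemma 3 and Lemma 1(b), the deviation of RLS from the Wiener solution tends to zero in probability, uniformly over $N\ge\alpha m\log m$. This holds for every $\alpha>0$.

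For (b), the output of any real unit-norm combiner has spectrum $S$. Lemma 1(a) and a $1/4$-net of $9^m$ points give
$$P\big(\|\mathbf A_N-r_1N\mathbf I\|>r_1N/2\big)\le4\cdot9^me^{-cN}.$$
Summing over $N$ and using Lemma 1(b), we get $P(N_\tau>km)\le C/(k\tau^2)+o(1)$ for all large $k$. ∎

### 5.3 Imaginary Diagonal Loading

A real diagonal load only moves the level that the eigenvalues must cross. An imaginary load keeps the matrix invertible. Let
$$\mathbf w^\sharp(N)=\operatorname{Re}\big[(\mathbf A_N+i\kappa_N\mathbf I)^{-1}\mathbf b_N\big],\qquad\kappa_N=m\lceil N/m\rceil^{3/4}.$$
This is classical Tikhonov regularization, written in a form that preserves the rank-two REW update. The load changes once every $m$ samples, so recomputing the inverse at those times keeps the average cost at $O(m^2)$ per sample.

**Proposition 3.** Under A.1–A.3,
$$\sup_{N\ge m}\,(N/m)^{1/8}\,\|\mathbf w^\sharp(N)-\mathbf w_\star\|=O_P(1).$$
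In particular, the loaded algorithm settles at the true weights in $O_P(m)$ samples.

**Proof.** Let $\mathbf Z=(\mathbf A_N+i\kappa_N\mathbf I)^{-1}$. Then $\|\mathbf Z\|\le1/\kappa_N$ and $\|\mathbf Z\mathbf A_N\|\le1$. The weight error is the real part of $\mathbf Z(\boldsymbol\eta_N-i\kappa_N\mathbf w_\star)$. Writing $r_1N\mathbf w_\star=\mathbf A_N\mathbf w_\star-(\mathbf A_N-r_1N\mathbf I)\mathbf w_\star$, we obtain
$$\|\mathbf w^\sharp(N)-\mathbf w_\star\|\le\frac{\|\boldsymbol\eta_N\|}{\kappa_N}+\frac{\kappa_N\|\mathbf w_\star\|+\|(\mathbf A_N-r_1N\mathbf I)\mathbf w_\star\|}{r_1N}.$$
By Lemma 1(b) with $\gamma=5/8$, both random norms on the right are at most $O_P(1)\,m^{3/8}N^{5/8}$, uniformly over $N\ge m$. Substituting $\kappa_N$ gives the result. ∎

## 6. SUMMARY AND DISCUSSION

For Gaussian comb inputs with $L=m$ and $r_1>0$, REW settles after $(1+o(1))\,m\log m/\mathcal I$ samples. This time is set by the last frequency band whose sample curvature has the wrong sign. When that band changes sign, the weights make a large excursion. The mean performance surface gives no warning of this, since it is perfectly conditioned. The logarithm is a property of the algorithm and not of the estimation problem, because imaginary loading removes it.

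The sharp constant is proved only under A.1–A.3. For other bounded spectra, Proposition 1 establishes the late negative curvature but not the size of the excursion. Saddle-shaped mean surfaces and non-Gaussian data remain open. Finally, the theorem is asymptotic in $m$ and gives no convergence rate, so its constant should not be read as a numerical prediction for short filters.

## APPENDIX A

This appendix proves Lemma 4. It is known that end effects can restrict the range of the Chernoff parameter for Gaussian quadratic forms [Bercu, Gamboa, & Rouault, 1997; Bryc & Dembo, 1997]. We give the argument needed here.

*The smallest eigenvalue.* The function $\sqrt S|f|$ is continuous and vanishes at infinity. Thus $H$ can be approximated in norm by filters with compactly supported impulse responses. To prove that $\lambda_{\min}(B_T)$ converges, we may therefore assume that $B_T$ couples only times within a fixed distance $\ell$.

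Take a near-minimizing unit vector, and cut the line into intervals of length $\ell'\gg\ell$. For some position of the cuts, at most $2\ell/\ell'$ of the energy lies within $\ell$ of a cut. Hence one of the pieces has Rayleigh quotient at most $\lambda_{\min}(B_T)+O(\ell/\ell')$. For large $T$, this piece interacts with at most one end of $[0,T]$. A translate of it then has the same quotient for $B_{T'}$, for any large $T'$. So $\lambda_{\min}(B_T)$ satisfies the Cauchy criterion.

*The eigenvalue distribution.* Let $P$ be the restriction to $[-1,T]$, and let $K$ be the filter with response $\cos\theta$. Then $B_T=HPKPH$. The impulse response of $H$ is square integrable, so
$$\|PH\|_{HS}^2=O(T),\qquad\|PH-HP\|_{HS}^2=o(T).$$
Thus $B_T$ has trace norm $O(T)$, and it differs from $P(HKH)P$ by $o(T)$ in trace norm. The latter is a truncated convolution with symbol $h\in L^1\cap L^\infty$. Szegő's theorem for such operators [Grenander & Szegő, 1958] gives
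$$T^{-1}\operatorname{tr}B_T^k\to\int h^k\frac{d\theta}{2\pi},\qquad k\ge1.$$
By polynomial approximation, this extends to functions $\varphi(\lambda)$ for which $\varphi(\lambda)/\lambda$ is continuous. In particular, $\lim\lambda_{\min}(B_T)\le\min h$. This minimum is negative, since $f$ is a nonzero entire function. Together with $\|B_T\|\le\bar S\|f\|_\infty^2$, we obtain
$$\frac1{\bar S\|f\|_\infty^2}\le s_g\le\frac1{\max(-h)}.\tag{A.1}$$
It also follows that, locally uniformly on $[0,s_g)$,
$$\Lambda_T(s):=T^{-1}\log\det(I+sB_T)\ \longrightarrow\ \Lambda(s):=\int\log(1+sh)\frac{d\theta}{2\pi}.$$

*The tail probability.* The variable $Q=Q_T(Y)$ is a sum of independent unit exponentials weighted by the eigenvalues of $B_T$. So $Ee^{-sQ}=e^{-T\Lambda_T(s)}$ when $I+sB_T\succ0$, and it is infinite otherwise. Chernoff's inequality gives the upper bound in Lemma 4(a).

For the lower bound we use log-concavity, as in [Brazitikos & Chasapis, 2024]. The distribution function $\Phi$ of $Q$ is continuous, positive and log-concave. Hence, for some $s\ge0$, we have $\Phi(y)\le\Phi(\nu T)e^{s(y-\nu T)}$ for all $y$. Since $\Phi(Q)$ is uniform on $[0,1]$, for $0<\epsilon<1$ we get
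$$E\,e^{-(1-\epsilon)s(Q-\nu T)}\le\Phi(\nu T)^{1-\epsilon}/\epsilon .$$
Therefore
$$-T^{-1}\log\Phi(\nu T)\le\frac1{1-\epsilon}\sup_s\{\Lambda_T(s)-s\nu\}+o(1),$$
where the supremum is over $s\ge0$ with $I+sB_T\succ0$.

The expression in braces is concave and vanishes at zero. Its value at $s$ is thus at most $(1-\epsilon)^{-1}$ times its value at $(1-\epsilon)s$. For large $T$, the latter point lies in a fixed compact subset of $[0,s_g)$. The upper limit is therefore at most $(1-\epsilon)^{-2}I_g(\nu)$. Letting $\epsilon\to0$ proves part (a).

*The constant $\mathcal I$.* Parseval's identity gives $\sum_k|f(\theta+2\pi k)|^2=1$. Hence $\int h\,d\theta/2\pi=r_1$ and $\kappa:=\|f\|_\infty^2\le1$. In particular, $I_g(0)\le r_1s_g<\infty$. For $s\bar S\kappa\le1/2$, we have $\Lambda(s)\ge sr_1-s^2\bar S^2\kappa$. Therefore
$$I_g(\nu)\ge\frac{(r_1-\nu)^2}{4\bar S^2\kappa},\qquad0\le\nu<r_1,\tag{A.2}$$
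which gives the lower bound on $\mathcal I$.

By (A.2), there is $\kappa_0>0$ such that $I_g(\nu)\ge\mathcal I$ whenever $\kappa<\kappa_0$ and $0\le\nu\le r_1/2$. We claim that $s_g$ is bounded over the envelopes with $\kappa\ge\kappa_0$. Otherwise, by (A.1), there is a sequence of them with $\max(-h)\to0$. Shift each $f$ by a multiple of $2\pi$ so that its modulus peaks in $[0,2\pi]$, and pass to a weak limit of the envelopes. The transforms converge locally uniformly to a nonzero entire function that vanishes on $(\pi/2,3\pi/2)$, which is impossible.

Hence $\inf_gI_g(\nu)\ge\mathcal I-C\nu$ for small $\nu\ge0$. Since each $I_g$ is nonincreasing, this proves the limit in part (b).

*Low SNR.* Rescaling $S$ does not change $\mathcal I$, so take $r_0=1$. Then $S\to1$ uniformly and $r_1=\rho\to0$. Since $g*g$ is supported on $[0,2]$, we have $\int|f|^4\cos2\theta\,d\theta=0$. Uniformly in $g$ and for $s=O(\rho)$, it follows that
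$$\Lambda(s)=s\rho-\tfrac14s^2\|g*g\|_2^2+o(\rho^2).$$
Such $s$ are admissible by (A.1). The choice $s=2\rho/\Gamma$ gives $\mathcal I\ge(1+o(1))\rho^2/\Gamma$. For each fixed $g$, concavity of $\Lambda$ gives $I_g(0)\sim\rho^2/\|g*g\|_2^2$. Up to modulation, $\mathcal G$ is dense in the unit sphere of $L^2[0,1]$, so (3) follows. ∎

## APPENDIX B

This appendix proves Lemma 5. With norms taken in $L^2[-1,T]$,
$$|Q_T(y)-Q_T(y')|\le\|y-y'\|\,(\|y\|+\|y'\|).\tag{B.1}$$
By Lemma 1(a), a Gaussian process whose covariance has norm at most $\lambda$ and trace $O(\lambda T)$ satisfies $\|y\|^2\le C_M\lambda T$, except with probability $4e^{-MT}$. Here $M$ may be any fixed number. We identify a sequence $y(n)$ with the step function $y(\lceil mt\rceil)$, so that $Q_{N,j}=mQ_T(y_j)$.

The filter that produces $y_j$ has frequency response $\sqrt m\,f_m(m\omega-2\pi j)$, where
$$f_m(\theta)=\frac1m\sum_{\ell=0}^{m-1}g(\ell/m)e^{-i\theta\ell/m},\qquad|\theta|\le\pi m .$$
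Summation by parts gives $|f_m(\theta)|\le C/(1+|\theta|)$, and $f_m\to f$ locally uniformly. Hence the convergence is uniform and also holds in $L^2$.

Choose a continuous, compactly supported $f'$ close to $f$ in both norms. Define $y'_j$ and $Q'_{N,j}$ by replacing $f_m$ with $f'$. Put $\delta=(\nu'-\nu)/2$. If $f'$ is close enough to $f$, then (B.1) gives, for large $m$ and all $N\ge m$,
$$P\big(|Q_{N,j}-Q'_{N,j}|>\delta N\big)\le Ce^{-MT}.\tag{B.2}$$

For all but boundedly many $j$, the passband of $y'_j$ is disjoint from its mirror image. The sequence $\zeta^{-jn}y'_j(n)$ then has exactly the law of $Y'(n/m)$, where $Y'$ is circular Gaussian with spectrum $S|f'|^2$. The modulation cancels in $Q'_{N,j}$, because $\zeta^{jm}=1$.

Generate $Y$ and $Y'$ by passing one white noise through the filters $\sqrt Sf$ and $\sqrt Sf'$. The process $Y'$ is band-limited, and its step approximation has error at most $m^{-1}\|dY'/dt\|$. Applying (B.1) twice, with $f'$ closer to $f$ if necessary, gives a coupling in which
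$$P\big(|Q'_{N,j}-mQ_T(Y)|>\delta N\big)\le Ce^{-MT}.\tag{B.3}$$

For part (a), take $M>K$. Then (B.2), (B.3) and Lemma 4(a) give
$$P(Q_{N,j}\le\nu N)\le P(Q_T(Y)\le\nu'T)+Ce^{-MT}\le Ce^{-KT}.$$

For part (b), take $M>2/\alpha$. There are at least $cm$ indices $j$ whose passbands are disjoint subsets of $(0,\pi)$. The corresponding variables $Q'_{N,j}$ are independent. By (B.3) and Lemma 4(a), each is at most $(\nu+\delta)N$ with probability at least $m^{-\alpha I_g(\nu)-o(1)}$. Since $\alpha I_g(\nu)<1$, w.h.p. this happens for some $j$. By (B.2) and a union bound, w.h.p. $|Q_{N,j}-Q'_{N,j}|\le\delta N$ for every $j$. Thus $\min_jQ_{N,j}\le\nu'N$ w.h.p. ∎
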